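\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{\it Example}
\newcommand{\sgn}{\mathrm{sgn}}

\title{Skew-rotationally-symmetric distributions with unknown base and unknown skewing function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Key words}: Directional statistics; Identifiability; Minimax rate; Semiparametric efficiency; Sine-skewed distributions

\begin{abstract}
Sine-skewed circular distributions and their spherical counterparts are products of a symmetric base density and a skewing function, both of which are usually chosen in advance. This study treats the two factors as unknown monotone functions. On every sphere of dimension at least two, the distribution is shown to determine its location and both factors, up to an interchange of the factors in one explicit case. Under boundedness and nondegeneracy conditions, and without any smoothness, the minimax rate for the location is exactly $n^{-1/10}$. A single estimator attains this rate and is root-$n$ consistent at every fixed distribution other than the von Mises--Fisher distributions, where its rate is $n^{-1/4}$. On the circle identifiability fails, but it is restored by a shape condition that the von Mises and wrapped Cauchy bases satisfy. For smooth factors, the semiparametric efficiency bound is obtained explicitly and is attained.
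\end{abstract}

\section{Introduction}\label{Intro}
A standard way to model asymmetric directional data is to multiply a symmetric base density by a skewing function. This construction was developed on the circle by \citet{UJ09} and \citet{AP11}, and on spheres by \citet{LV17}. It needs no new normalizing constant and separates location from asymmetry. On the other hand, the user has to choose the two factors, and the estimated location depends on this choice.

\citet{MSA24} enlarged the choice by introducing the extended sine-skewed (ESS) distributions, whose skewing function has an order $m$. For each fixed integer $m$, they proved identifiability with a von Mises or wrapped Cauchy base. They also found that information criteria often fail to select the true order, and they had to assume that the Fisher information matrix is nonsingular. Their identifiability proofs use the trigonometric moment method of \citet{MSA22}, who left spherical models with general skewing functions for future work. These results raise the question of how much can be learned about the location when neither factor is chosen at all.

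In Euclidean spaces, semiparametric estimators are available when one factor is unknown. \citet{MGT05} treat a parametric base with an unknown skewing function, and \citet{MKG13} treat an unknown base with a given selection mechanism. If both factors are unrestricted, every density is skew-symmetric about every point \citep{WBG04}. Even parametric models can be singular. For families on the line, \citet{HL14} found the rates $n^{-1/4}$, $n^{-1/6}$ and $n^{-1/8}$ at symmetry. Singular information at symmetry has been studied for directional models by \citet{LV14,LV17} and \citet{SLL26}, and \citet{LL26} designed a skewing function to avoid it. We know of no earlier results on identification or estimation of a directional location with both factors unknown.

This study shows that on the sphere the location is identifiable in this generality, and determines how accurately it can be estimated. The main result is that the minimax rate is $n^{-1/10}$ in every dimension other than that of the circle. The lower bound already holds for an analytic parametric subfamily. Therefore, passing from that subfamily to arbitrary bounded monotone factors costs nothing in the rate. At a fixed skewed distribution, root-$n$ estimation is possible, and we construct an efficient estimator.

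Section \ref{Sec2} defines the model. Section \ref{Sec3} treats identifiability, its quantitative form, and the Fisher information. Section \ref{Sec4} gives the minimax rate and the efficient estimator, and Section \ref{Sec5} discusses consequences and limitations. All proofs are collected in Appendix \ref{appendix}.

\section{Semiparametric skew-rotationally-symmetric distributions}\label{Sec2}
Let $\sigma$ be the uniform probability measure on the unit sphere ${\cal S}^{d-1}\subset\mathbb{R}^d$, $d\geq2$. Densities are taken with respect to $\sigma$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\sigma)$. Integrals and norms of a function $g$ on $[-1,1]$ mean those of $x\mapsto g(u^Tx)$, where $u$ is any unit vector. Functions that agree almost everywhere are identified.

We consider the densities of \citet{LV17} in the form
\begin{equation}
f_\eta(x)=2h(\mu^Tx)G(\nu^Tx),\qquad \eta=(\mu,\nu,h,G), \label{model}
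\end{equation}
where the location $\mu$ and the skewing direction $\nu$ are orthogonal unit vectors. The size of the skewness parameter is absorbed into $G$. The parameter space $H$ is defined by the following conditions:
\begin{itemize}
\item[A1] $h$ is nonnegative, nondecreasing and nonconstant, $\int h\,d\sigma=1$, and $\log h$ is integrable.
\item[A2] $G$ is nonnegative and nondecreasing, $G(t)+G(-t)=1$, and $\log G$ is integrable.
\end{itemize}
We call $\eta$ \emph{symmetric} if $G\equiv1/2$, in which case $\nu$ plays no role, and \emph{skewed} otherwise. The von Mises--Fisher (vMF) distributions are the symmetric ones with $h(s)\propto e^{\kappa s}$, $\kappa>0$. Throughout, we put
\[
a=\log h,\qquad b=\log(2G).
\]

\begin{example}\label{ex1}
Let $d=2$, and let $G_m$, $m\geq0$, be the distribution function on $[-1,1]$ with density proportional to $(1-t^2)^m$. The ESS distribution of order $m$ with skewness $\lambda\in[-1,1]$ has $G(t)=G_m(|\lambda|t)$. Here $\nu$ is $\mu$ rotated by $\pm\pi/2$, according to the sign of $\lambda$. The ESS von Mises (ESS-vM) distribution has $h(s)\propto e^{\kappa s}$. The ESS wrapped Cauchy (ESS-WC) distribution has $h(s)\propto(1+\rho^2-2\rho s)^{-1}$, $0<\rho<1$.
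\end{example}

\section{Some theoretical results}\label{Sec3}
\subsection{Identifiability}
We begin with the sphere.

\begin{theorem}\label{thm:id}
Let $d\geq3$, and suppose that $\eta_1,\eta_2\in H$ give the same density. Then one of the following holds:
\begin{enumerate}
\item[(i)] $(\mu_1,h_1,G_1)=(\mu_2,h_2,G_2)$, and $\nu_1=\nu_2$ unless $G_1\equiv1/2$;
\item[(ii)] $\mu_2=\nu_1$, $\nu_2=\mu_1$, $h_2=2G_1$ and $h_1=2G_2$.
\end{enumerate}
\end{theorem}
Case (ii) occurs, for instance, for $(1+\rho\mu^Tx)(1+\lambda\nu^Tx)$. It requires $h(s)+h(-s)\equiv2$, so the model is identifiable once such bases are removed.

The circle behaves differently. There the information on the location is carried by the antipodal product
\[
Q(x)=f_\eta(x)f_\eta(-x),
\]
and we use one more shape condition:
\begin{itemize}
\item[A3] $h(s)h(-s)$ is nondecreasing in $s\in[0,1]$.
\end{itemize}
Every log-convex $h$ satisfies A3, including both bases in Example \ref{ex1}.

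\begin{proposition}\label{prop:circle}
Let $d=2$.
\begin{enumerate}
\item[(i)] Every von Mises density has representations \eqref{model} in $H$ whose locations fill an arc.
\item[(ii)] Suppose that $\eta_1,\eta_2\in H$ satisfy A3 and give the same density, and that $G_1,G_2$ are continuous at $0$. Then case (i) of Theorem \ref{thm:id} holds.
\end{enumerate}
\end{proposition}
For an ESS distribution with $\lambda\neq0$, the quantities $G'(t)/G'(0)=(1-\lambda^2t^2)^m$ and $G'(0)$ determine $m$ and $|\lambda|$. Hence Proposition \ref{prop:circle} contains Propositions 1 and 2 of \citet{MSA24}, and it identifies the real order $m$ as well.

\subsection{Stability of the location}
Next, we ask how far apart two locations can be when the densities are close. Let $H_M$ be the subset of $H$ on which the following holds:
\begin{itemize}
\item[A4] $1/M\leq h\leq M$, $G\geq1/M$, and $\|h(s)+h(-s)-2\|\geq1/M$.
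\end{itemize}
The last inequality keeps the model away from the uniform base and from case (ii) of Theorem \ref{thm:id}. We fix any $M$ large enough that the vMF distribution with $\kappa=1$ satisfies A4 with strict inequalities.

Let $\Pi_k$ be the projection onto the spherical harmonics of degree $k$. For two parameters, put
\begin{gather*}
D=\|\log f_{\eta_1}-\log f_{\eta_2}\|,\\
D_k=\|\Pi_k(\log f_{\eta_1}-\log f_{\eta_2})\|,\qquad R=\sum_{k\geq1}2^{-k}D_k .
\end{gather*}
The weak distance $R$ will be estimable at rate $n^{-1/2}$, and the strong distance $D$ at rate $n^{-1/3}$.

\begin{theorem}\label{thm:stab}
Let $d\geq3$.
\begin{enumerate}
\item[(i)] There is a constant $C=C(d,M)$ such that, for all $\eta_1,\eta_2\in H_M$,
\[
|\mu_1-\mu_2|\leq C\,(R^{1/5}+D^{1/3}).
\]
\item[(ii)] For each $\eta_2\in H_M$ there is a constant $C$ such that, for all $\eta_1\in H_M$,
\begin{align*}
|\mu_1-\mu_2|+|\nu_1-\nu_2|&\leq CR&&\text{if $\eta_2$ is skewed},\\
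|\mu_1-\mu_2|&\leq CR&&\text{if $\eta_2$ is symmetric and not vMF},\\
|\mu_1-\mu_2|&\leq C(R^{1/2}+D)&&\text{if $\eta_2$ is vMF}.
\end{align*}
\end{enumerate}
\end{theorem}
The exponent $1/5$ arises as follows. Near a vMF distribution, a shift of $\mu$ by $\delta$ can be compensated by a skewing function of size $\delta$. The identity $G(t)+G(-t)=1$ then forces even terms of sizes $\delta^2$ and $\delta^4$ into $\log G$. The base can hide the quadratic term but not the quartic one. Rotating the quartic term by $\delta$ changes the density by $\delta^5$.

\subsection{Fisher information}
Here we assume smoothness:
\begin{itemize}
\item[A5] $h$ and $G$ are positive and continuously differentiable on $[-1,1]$.
\end{itemize}
For $X\sim f_\eta$, let $S=\mu^TX$, $T=\nu^TX$ and $W=X-S\mu-T\nu$. A velocity of $(\mu,\nu)$ has the form $(\zeta\nu+u,-\zeta\mu+v)$, where $\zeta\in\mathbb{R}$ and $u,v$ are orthogonal to $\mu$ and $\nu$. Its score is
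\begin{equation}
\zeta\ell+a'(S)u^TW+b'(T)v^TW,\qquad \ell=a'(S)T-b'(T)S. \label{score}
\end{equation}
Scores for $h$ lie in the space ${\cal N}_1$ of square-integrable functions of $S$. Scores for $G$ lie in the space ${\cal N}_2$ of square-integrable functions $g(T)/G(T)$ with $g$ odd. By the efficient score we mean the residual of \eqref{score} after projection onto ${\cal N}_1+{\cal N}_2$. Define
\begin{equation}
\ell^*=\ell-E(\ell\mid S)-E(\ell\mid T)+E(\ell\mid|T|),\qquad I^*=E(\ell^{*2}), \label{eff}
\end{equation}
and, for $d\geq3$,
\[
J=\frac1{d-2}E\left\{|W|^2\begin{pmatrix}a'(S)^2&a'(S)b'(T)\\a'(S)b'(T)&b'(T)^2\end{pmatrix}\right\}.
\]

\begin{proposition}\label{prop:info}
Let $\eta\in H$ satisfy A5.
\begin{enumerate}
\item[(i)] The spaces ${\cal N}_1$ and ${\cal N}_2$ are orthogonal. The efficient score is \eqref{score} with $\ell$ replaced by $\ell^*$, and its variance is
$\zeta^2I^*+J_{11}|u|^2+2J_{12}u^Tv+J_{22}|v|^2$.
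\item[(ii)] If $d\geq3$ and $\eta$ is skewed, then $I^*>0$ and $J$ is positive definite.
\item[(iii)] If $d=2$ and $Q$ is written as a function of the angle $\theta$ from $\mu$, then
\[
I^*=\frac1\pi\int_0^{\pi/2}\frac{Q'(\theta)^2}{Q(\theta)\{h(\cos\theta)+h(-\cos\theta)\}}\,d\theta .
\]
In particular, $I^*=0$ if and only if $Q$ is constant.
\end{enumerate}
\end{proposition}

\begin{example}
In an ESS model with $|\lambda|<1$, the concentration and skewness scores are nonzero elements of ${\cal N}_1$ and ${\cal N}_2$, respectively. Thus the $3\times3$ Fisher information matrix is nonsingular whenever $Q$ is nonconstant. By \eqref{logQ} below, this is so for every ESS-WC distribution and for every ESS-vM distribution with $\lambda\neq0$. This verifies condition A6 of \citet{MSA24} for all orders, apart from the known singularity at the von Mises distribution.
\end{example}

\section{Parameter estimation}\label{Sec4}
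Let $X_1,\ldots,X_n$ be a random sample from $f_\eta$, $\eta\in H_M$, where $n\geq2$. Put $n_1=\lfloor n/2\rfloor$. We construct an estimator in three steps.
\begin{enumerate}
\item Take a smallest subset of $\{f_\eta:\eta\in H_M\}$ that is $n^{-1/3}$-dense in $L^2(\sigma)$. Let $\tilde f$ minimize $\|g\|^2-2n_1^{-1}\sum_{j\leq n_1}g(X_j)$ over this subset.
\item With $K_k$ denoting the kernel of $\Pi_k$, put
\[
\hat L_k=\Pi_k\log\tilde f+\frac1{n-n_1}\sum_{j>n_1}\frac{K_k(\cdot,X_j)}{\tilde f(X_j)},\qquad k\geq1 .
\]
\item Let $\hat\eta=(\hat\mu,\hat\nu,\hat h,\hat G)$ come within $1$ of the infimum over $\eta'\in H_M$ of
\[
\Delta_n(\eta')=n^{1/2}\sum_{k\geq1}2^{-k}\|\hat L_k-\Pi_k\log f_{\eta'}\|+n^{1/3}\|\log\tilde f-\log f_{\eta'}\| .
\]
\end{enumerate}
A measurable choice is obtained by searching a countable subset that is dense for $D$. Our main result is the following.

\begin{theorem}\label{thm:rate}
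\begin{enumerate}
\item[(i)] Let $d\geq3$. There are positive constants $c,C$, depending only on $d$ and $M$, such that
\[
c\,n^{-1/10}\leq\inf_{\bar\mu}\sup_{\eta\in H_M}E_\eta|\bar\mu-\mu|\leq\sup_{\eta\in H_M}E_\eta|\hat\mu-\mu|\leq C\,n^{-1/10},
\]
where the infimum is over all estimators.
\item[(ii)] Let $d\geq3$ and fix $\eta\in H_M$. If $\eta$ is not vMF, then $E_\eta|\hat\mu-\mu|=O(n^{-1/2})$. If $\eta$ is vMF, then $E_\eta|\hat\mu-\mu|=O(n^{-1/4})$, and $H$ contains contiguous alternatives whose locations are at a distance of exact order $n^{-1/4}$ from $\mu$.
\item[(iii)] Let $d=2$. The minimax risk over $H_M$ does not tend to zero. If A3 is added to the definition of $H_M$, then $E_\eta|\hat\mu-\mu|=O(n^{-1/2})$ at every $\eta\in H_M$ with nonconstant $Q$.
\end{enumerate}
\end{theorem}

A one-step correction of $\hat\mu$, defined in Appendix \ref{app:eff}, gives the best possible limit distribution. In the next theorem, A3 is included in the definition of $H_M$ when $d=2$.

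\begin{theorem}\label{thm:eff}
There is an estimator $\check\mu$ with $|\check\mu-\hat\mu|\leq n^{-1/4}$ that has the following property. Let $\eta\in H_M$ satisfy A5. Suppose that $\eta$ is skewed if $d\geq3$, and that $Q$ is nonconstant if $d=2$. Then
\[
\sqrt n(\check\mu-\mu)\mathop{\longrightarrow}_{d}N\left(0,\ \frac{\nu\nu^T}{I^*}+(J^{-1})_{11}(\mathrm{Id}-\mu\mu^T-\nu\nu^T)\right),
\]
where the second term is absent for $d=2$. If $h'>0$ and $G'>0$ on $[-1,1]$, then $\check\mu$ is semiparametrically efficient at $\eta$ in the model $H$. If $\eta$ is skewed, we also have $\|\hat h-h\|+\|\hat G-G\|=O_p(n^{-1/3})$.
\end{theorem}
For $d\geq3$, the estimator $\check\mu$ retains the minimax rate of Theorem \ref{thm:rate}(i).

\section{Discussion}\label{Sec5}
For the ESS-vM and ESS-WC distributions with $0<|\lambda|<1$, Theorem \ref{thm:eff} shows that neither the order nor the base has to be selected to estimate the location at rate $n^{-1/2}$. The skewing function itself is estimated consistently.

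The pointwise limits are not uniform near the vMF distributions, as the rate $n^{-1/10}$ shows. A similar gap between pointwise and minimax rates occurs in finite mixtures \citep{HK18}, where rates are also derived from inverse inequalities. Uniformly valid inference is still possible here. By \eqref{Delta} below and Markov's inequality, the locations of all $\eta'\in H_M$ with $\Delta_n(\eta')\leq C_0/\alpha$ form a confidence set of level $1-\alpha$ for every $n$. For $d\geq3$, Theorem \ref{thm:stab} shows that its diameter shrinks, in probability, at the rates of Theorem \ref{thm:rate}.

Our estimators use the bound $M$ and a search over a large set, and we make no claim about their computational cost. It would be useful to know whether the monotone maximum likelihood estimator attains the same rates. Densities that vanish, such as ESS densities with $\lambda=\pm1$, are covered by the identifiability results but not by the estimation results.

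\appendix
\section{Proofs of the results}\label{appendix}
The letters $c,C$ denote positive constants that may change from line to line, and $e_1,\ldots,e_d$ is the standard basis. Let $N_k$ be the dimension of the space of harmonics of degree $k$, which grows at most polynomially. Let $P_k=P_{k,d}$ be the Gegenbauer polynomial for ${\cal S}^{d-1}$, normalized by $P_k(1)=1$, and put $Z_k^u(x)=\sqrt{N_k}P_k(u^Tx)$. We use the following standard facts \citep[Chapter 2]{AH12}.
\begin{itemize}
\item[F1] We have $K_k(x,y)=N_kP_k(x^Ty)$ and $\langle Z_k^u,Z_k^v\rangle=P_k(u^Tv)$. An integrable function is determined by its projections. For an integrable $g$ on $[-1,1]$, $\Pi_k\{g(u^Tx)\}=g[k]Z_k^u$ with a number $g[k]$ not depending on $u$. The polynomial $P_k$ has the parity of $k$, and $tP_k(t)$ is a combination of $P_{k-1}(t)$ and $P_{k+1}(t)$.
\item[F2] A homogeneous polynomial $p$ of degree $k$ has $\Pi_kp=0$ if and only if $|x|^2$ divides $p$. For $d\geq3$, such a $p$ is therefore zero if its degree in $x_3$ is at most one. Also, $Z_k^u$ is a fixed nonzero multiple of $\Pi_k(u^Tx)^k$.
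\item[F3] Let $d\geq3$ and $\Lambda=k(k+d-2)$. Then
\[
|P_k(t)|\leq C\{k(1-t^2)\}^{-(d-2)/2},\qquad P_{k,d}'=\frac{\Lambda}{d-1}P_{k-1,d+2},
\]
and $y(\theta)=P_k(\cos\theta)$ solves $y''+(d-2)y'\cot\theta+\Lambda y=0$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:id}}
In Euclidean space, a sum of ridge functions determines its terms up to polynomials \citep{DS84}. We use a spherical form of this principle, together with the following lemma.

\begin{lemma}\label{lem:poly}
If $G(t)+G(-t)=1$ and $b=\log(2G)$ is a polynomial, then $G\equiv1/2$.
\end{lemma}
{\sc Proof}. The identity $e^{b(z)}+e^{b(-z)}=2$ extends to all complex $z$. A nonconstant $b$ takes the value $\log2$ at some $z$, which would give $e^{b(-z)}=0$. \hfill$\square$

\medskip
If $g$ is nondecreasing and nonconstant, then $\int xg(u^Tx)d\sigma$ is a positive multiple of $u$. Hence the function $g(u^Tx)$ determines both $u$ and $g$. This settles the case in which both parameters are symmetric.

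Otherwise, we may assume that $\eta_1$ is skewed. For every $k$,
\[
a_1[k]Z_k^{\mu_1}+b_1[k]Z_k^{\nu_1}=a_2[k]Z_k^{\mu_2}+b_2[k]Z_k^{\nu_2}.
\]
We have $Z_k^{-u}=\pm Z_k^u$. By F1 and F3, the Gram matrix of the $Z_k^u$ for finitely many pairwise nonparallel $u$ tends to the identity as $k\to\infty$. If $\nu_1$ were parallel to neither $\mu_2$ nor $\nu_2$, it would follow that $b_1[k]=0$ for all large $k$, contrary to Lemma \ref{lem:poly}. Two cases remain.

\medskip\noindent{\bf Case 1}: $\nu_1=\pm\nu_2$. Averaging the density with its reflection in $\nu_1^\perp$ gives $h_1(\mu_1^Tx)=h_2(\mu_2^Tx)$, and hence also $G_1(\nu_1^Tx)=G_2(\nu_2^Tx)$. This yields (i). Note that this step is valid for $d=2$ too.

\medskip\noindent{\bf Case 2}: $\nu_1=\pm\mu_2$. Under $\sigma$, the pair $(\mu_1^Tx,\nu_1^Tx)$ has a positive density on the open unit disc. Thus a function of the first coordinate can equal a function of the second only if both are constant. If $\eta_2$ were symmetric, $h_1$ would therefore be constant. So $\eta_2$ is skewed, and $\nu_2$ is parallel to $\mu_1$ or $\nu_1$. Since $\nu_2\perp\mu_2$, we get $\nu_2=\pm\mu_1$. Now
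\[
\frac{h_1(\mu_1^Tx)}{2G_2(\nu_2^Tx)}=\frac{h_2(\mu_2^Tx)}{2G_1(\nu_1^Tx)}
\]
must be constant. The constant is $1$ because $h_1$ and $2G_2$ both integrate to $1$. This yields (ii). \hfill$\square$

\subsection{Proof of Proposition \ref{prop:circle}}
(i) For small $\theta>0$, put $\lambda=\kappa\sin\theta$ and
\begin{equation}
\mu=e_1\cos\theta+e_2\sin\theta,\quad\nu=e_1\sin\theta-e_2\cos\theta,\quad 2G(t)=\frac{e^{\lambda t}}{\cosh\lambda t}. \label{tilt}
\end{equation}
Take $h(s)\propto e^{\kappa s\cos\theta}\cosh(\lambda\sqrt{1-s^2})$. Then $(\log h)'\geq\kappa\cos\theta-\lambda^2>0$. Since $(\mu^Tx)^2+(\nu^Tx)^2=1$, we have $f_\eta(x)\propto e^{\kappa x_1}$ for every such $\theta$.

(ii) With $s=\mu^Tx$ and $t=\nu^Tx$,
\begin{equation}
\log Q=\log\{h(s)h(-s)\}+\log\{1-(2G(t)-1)^2\}. \label{logQ}
\end{equation}
By A2 and A3, both terms are nondecreasing functions of $Z_2^\mu=\sqrt2(s^2-t^2)$. Consequently,
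\begin{equation}
\Pi_2\log f_\eta=\tfrac12\Pi_2\log Q=c_\eta Z_2^\mu, \label{second}
\end{equation}
where $c_\eta\geq0$, with equality only if both terms in \eqref{logQ} are constant. If $Q$ is nonconstant, \eqref{second} gives $\mu_1=\pm\mu_2$. Then $\nu_1=\pm\nu_2$, and Case 1 above applies. If $Q$ is constant, $|2G_i-1|$ is constant, and continuity at $0$ makes both parameters symmetric. The conclusion then follows as before. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:stab}}
Write $\delta=|\mu_1-\mu_2|$ and $\tau=|\nu_1-\nu_2|$. The main tool separates the contributions of the two factors, uniformly in the degree.

\begin{lemma}\label{lem:sep}
Let $d\geq3$. Consider sequences of orthonormal pairs $(\mu_1,\nu_1)$ and $(\mu_2,\nu_2)$ with $\delta\to0$ and $\nu_1^T\nu_2\geq0$, such that the angle between $\nu_1$ and $\nu_2$ tends to $\omega$. Put $k_0=3$ if $\omega=\pi/3$, and $k_0=2$ otherwise. Then there is $c>0$ such that, along a subsequence and for all real $\alpha_i,\beta_i$,
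\begin{equation}
\|\alpha_1Z_k^{\mu_1}+\beta_1Z_k^{\nu_1}-\alpha_2Z_k^{\mu_2}-\beta_2Z_k^{\nu_2}\|\geq c\tau(|\beta_1|+|\beta_2|) \label{sepa}
\end{equation}
for all $k\geq2$ with $k\neq k_0$, and
\begin{equation}
\|\alpha_1Z_k^{\mu_1}+\beta_1Z_k^{\nu_1}-\alpha_2Z_k^{\mu_2}\|\geq c(\delta|\alpha_2|+|\beta_1|) \label{sepb}
\end{equation}
for all $k\geq2$.
\end{lemma}
{\sc Proof}. We first show that
\begin{equation}
1-P_k(\cos\theta)^2\geq c\min(1,k\theta)^2\qquad(k\geq1,\ 0\leq\theta\leq\pi/2). \label{sonin}
\end{equation}
Following Sonin's method \citep[Section 7.31]{Sz75}, let $F=y^2+y'^2/\Lambda$ in the notation of F3. Then $F(0)=1$ and $F'=-2(d-2)y'^2\cot\theta/\Lambda\leq0$. For $\theta\leq1/k$, Bernstein's inequality for trigonometric polynomials shows that $P_k(\cos\theta)$ and $P_{k-1,d+2}(\cos\theta)$ are at least $1-k^2\theta^2/2\geq1/2$. On this interval, F3 gives $|y'|\geq c\Lambda\sin\theta$, and integration gives $1-F\geq c\Lambda\sin^2\theta$. Since $F$ is nonincreasing and $y^2\leq F$, \eqref{sonin} follows.

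Let $U_k$ be the span of $Z_k^{\mu_1},Z_k^{\mu_2}$, and let $V_k$ be the span of $Z_k^{\nu_1},Z_k^{\nu_2}$. For \eqref{sepb}, replace $\nu_2$ by $\nu_1$ in this definition. By \eqref{sonin},
\[
\|\beta_1Z_k^{\nu_1}-\beta_2Z_k^{\nu_2}\|^2\geq\beta_i^2\{1-P_k(\nu_1^T\nu_2)^2\}\geq c\tau^2\beta_i^2\qquad(i=1,2),
\]
and the same holds with $\alpha,\mu,\delta$ in place of $\beta,\nu,\tau$. It therefore suffices to bound the smallest angle between $U_k$ and $V_k$ away from zero, uniformly in the relevant $k$.

\medskip\noindent{\it Large degrees.} The vectors $Z_k^{\mu_1}\pm Z_k^{\mu_2}$ are orthogonal and span $U_k$. By \eqref{sonin} and the bound $P_k(\cos\theta)\geq1/2$ for $k\theta\leq1$, the sum has norm at least $c$, and the difference has norm at least $c\min(1,k\delta)$. The same holds in $V_k$ with $\tau$. By F3,
\[
r_k:=\sup_{|t|\leq1/2}\{|P_k(t)|+|P_k'(t)|/k+|P_k''(t)|/k^2\}=O(k^{1-d/2})\to0 .
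\]
For $u$ and $v$ on the line segments $[\mu_1,\mu_2]$ and $[\nu_1,\nu_2]$, we have $|u^Tv|\leq\delta\leq1/2$. The inner product of the two differences is a double difference of $P_k(u^Tv)$. Applying the mean value theorem in neither, one or both variables bounds it in absolute value by each of $4r_k$, $2r_kk\delta$, $2r_kk\tau$ and $r_kk^2\delta\tau$. It is thus at most $4r_k\min(1,k\delta)\min(1,k\tau)$. The other three inner products obey the same bound with the factor for each sum replaced by $1$. Hence the cosine of the angle between $U_k$ and $V_k$ is at most $Cr_k$. This is at most $1/2$ for all $k$ beyond a fixed number.

\medskip\noindent{\it Fixed degrees.} Finitely many $k$ remain. Pass to a subsequence and choose coordinates such that $\mu_i\to e_1$, $\nu_1\to e_2$ and $\nu_2\to e_2\cos\omega+e_3\sin\omega$. By F2, the vectors $Z_k^{\mu_1}+Z_k^{\mu_2}$ and $(Z_k^{\mu_1}-Z_k^{\mu_2})/\delta$ converge along a subsequence to nonzero multiples of $\Pi_kx_1^k$ and $\Pi_k(x_1^{k-1}w^Tx)$, for some unit $w\perp e_1$. Both limits are nonzero. (The second vector is omitted if $\delta=0$.) Thus every limit of unit vectors in $U_k$ has the form $\Pi_k\{x_1^{k-1}l(x)\}$ with $l$ linear. Likewise, every limit of unit vectors in $V_k$ is $\Pi_kq$, where
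\[
q=\begin{cases}
\beta x_2^k&\text{for \eqref{sepb}},\\
x_2^{k-1}\tilde l(x),\ \tilde l\text{ linear}&\text{for \eqref{sepa} with }\omega=0,\\
\beta x_2^k+\tilde\beta(x_2\cos\omega+x_3\sin\omega)^k&\text{for \eqref{sepa} with }\omega>0 .
\end{cases}
\]
It remains to show that $\Pi_k(x_1^{k-1}l-q)=0$ implies $q=0$.

In the first two cases, $x_1^{k-1}l-q$ has degree at most one in $x_3$, so it vanishes by F2. Then $x_1^{k-1}$ divides $q$. This forces $q=0$ for $k\geq2$ in the first case, and for $k\geq3$ in the second.

In the third case, the polynomial $x_1^{k-1}l-q$ vanishes at the complex points $(\mathrm{i},\cos\phi,\sin\phi,0,\ldots,0)$, because $x^Tx=0$ there. Hence $\beta\cos^k\phi+\tilde\beta\cos^k(\phi-\omega)$ is a trigonometric polynomial of degree at most one. Its Fourier coefficients give $\beta+\tilde\beta e^{-\mathrm{i}j\omega}=0$ for $j=k$, and also for $j=k-2$ if $k\geq4$. If $k\geq4$, then $\beta=\tilde\beta=0$, since $e^{2\mathrm{i}\omega}\neq1$ for $0<\omega\leq\pi/2$. If $k\in\{2,3\}$ and $k\neq k_0$, then $\sin k\omega\neq0$, and again $\beta=\tilde\beta=0$. \hfill$\square$

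\medskip
We now make three preparations for the proof of the theorem.

First, by Helly's theorem, every sequence in $H_M$ has a subsequence along which $\mu,\nu$ converge and $h,G$ converge pointwise, with limit in $H_M$. The log-densities then converge in $L^2(\sigma)$. We pass to such subsequences without comment. If $R\to0$, the two limits have the same density. Because A4 excludes case (ii) of Theorem \ref{thm:id}, we get $\delta\to0$. Whenever $\nu_1^T\nu_2<0$, we replace $(\nu_2,G_2(t))$ by $(-\nu_2,G_2(-t))$. This preserves the density and leaves $G_2$ monotone.

Second, write $\Pi_1\log f_{\eta_i}=(\kappa_i\mu_i+\lambda_i\nu_i)^Tx$ and $\lambda=\max(|\lambda_1|,|\lambda_2|)$. These coefficients are bounded. Moreover $\kappa_i>0$ by A1, so $\kappa_i\geq c$ by compactness. We have
\begin{gather*}
|\kappa_1\mu_1-\kappa_2\mu_2|^2=(\kappa_1-\kappa_2)^2+\kappa_1\kappa_2\delta^2\geq c\delta^2,\\
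|\kappa_1\mu_1+\lambda_1\nu_1-\kappa_2\mu_2-\lambda_2\nu_2|=\sqrt d\,D_1 .
\end{gather*}
Thus $\delta\leq C(R+\lambda)$. Projection onto $\nu_1^\perp$ fixes $\mu_1$, annihilates $\nu_1$, moves $\mu_2$ by at most $\tau$, and maps $\nu_2$ to a vector of length at most $\tau$. Applying it to the last vector gives $\delta\leq C(R+\tau)$. Hence
\begin{equation}
\delta\leq C\{R+\min(\lambda,\tau)\}. \label{degone}
\end{equation}

Third, write $2G_i-1=\tanh\gamma_i$. The function $\gamma_i$ is odd, monotone and uniformly bounded, and
\[
b_i=\gamma_i-\log\cosh\gamma_i
\]
is the decomposition of $b_i$ into odd and even parts. Put $\gamma_i(t)=\lambda_it+\varepsilon_i(t)$, so that $\varepsilon_i$ consists of the components of $b_i$ of odd degree at least $3$. Taylor's theorem gives, uniformly in $t$,
\begin{equation}
\log\cosh\gamma_i=\frac{\lambda_i^2t^2}2-\frac{\lambda_i^4t^4}{12}+\lambda_it\varepsilon_i+O(\lambda_i^6+|\lambda_i|^3|\varepsilon_i|+\varepsilon_i^2). \label{taylor}
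\end{equation}

\medskip\noindent{\it Proof of (i).} If the assertion fails, there is a sequence with $\delta>0$, $R=o(\delta^5)$ and $D=o(\delta^3)$. Then $\delta\to0$, and \eqref{degone} gives $\lambda\geq c\delta$ and $\tau\geq c\delta$. We may assume that Lemma \ref{lem:sep} applies, and that $|\lambda_i|=\lambda$ for a fixed index $i$, which we drop from $b_i,\gamma_i,\varepsilon_i$. By \eqref{sepa},
\begin{equation}
|b[k]|\leq CD_k/\tau\qquad(k\geq2,\ k\neq k_0), \label{bk}
\end{equation}
with $C$ independent of $k$.

\medskip\noindent{\bf Case 1}: $\omega\neq\pi/3$. Summing the squares in \eqref{bk}, we obtain
\[
\|\varepsilon\|\leq\Bigl(\sum_{k\geq3}b[k]^2\Bigr)^{1/2}\leq CD/\delta=o(\delta^2)=o(\lambda^2).
\]
In particular, the limit of $b$ is a polynomial, so $\lambda\to0$ by Lemma \ref{lem:poly}. For $k=3,4,5$, \eqref{bk} gives the stronger bound
\begin{equation}
b[k]=O(R/\delta)=o(\delta^4)=o(\lambda^4). \label{small}
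\end{equation}
Now take the coefficient of degree $4$ in \eqref{taylor}. The term in $t^2$ contributes nothing. By the recurrence in F1, $(t\varepsilon)[4]$ is a fixed combination of $b[3]$ and $b[5]$. The remainder contributes $O(\lambda^6+\lambda^3\|\varepsilon\|+\|\varepsilon\|^2)=o(\lambda^4)$. Therefore
\[
b[4]=\frac{\lambda^4}{12}(t^4)[4]+o(\lambda^4).
\]
As $(t^4)[4]\neq0$, this contradicts \eqref{small}.

\medskip\noindent{\bf Case 2}: $\omega=\pi/3$. Here $\tau\to1$, and \eqref{bk} covers all even $k\geq2$. Hence $\|\log\cosh\gamma-\log\cosh A\|\leq CD$, where $A\geq0$ is chosen so that $\log\cosh A$ is the mean of $\log\cosh\gamma$. For bounded $y,A\geq0$,
\[
|\log\cosh y-\log\cosh A|\geq c|y^2-A^2|\geq c(y-A)^2 .
\]
Since $\gamma$ is odd and monotone, it follows that $\|\gamma\mp A\,\sgn\|\leq C\sqrt D$ for one choice of sign. The function $\sgn$ is not a polynomial, so $\sgn[k]\neq0$ for some odd $k\geq5$. For this $k$, $\gamma[k]=b[k]=O(D)$, and thus $A=O(\sqrt D)$. Consequently $\lambda\leq C\|\gamma\|=O(\sqrt D)=o(\delta)$, which contradicts $\lambda\geq c\delta$.

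\medskip\noindent{\it Proof of (ii).} In each case, suppose that the ratio of the right side (without $C$) to the left side tends to zero along a sequence of $\eta_1$. Then $R\to0$ and $\delta\to0$.

If $\eta_2$ is skewed, Theorem \ref{thm:id} gives $\nu_1\to\nu_2$. Thus no sign change is needed and $\omega=0$. By Lemma \ref{lem:poly}, $b_2[k]\neq0$ for some $k\geq3$. Then \eqref{sepa} gives $\tau\leq CR$, and \eqref{degone} gives $\delta\leq CR$, a contradiction.

If $\eta_2$ is symmetric, \eqref{sepb} gives
\[
\delta|a_2[k]|+|b_1[k]|\leq CD_k\qquad(k\geq2).
\]
If $\eta_2$ is not vMF, then $a_2[k]\neq0$ for some $k\geq2$. Thus $\delta\leq CR$, a contradiction. If $\eta_2$ is vMF, our assumption is $R=o(\delta^2)$ and $D=o(\delta)$. Here $\lambda=|\lambda_1|\geq c\delta$ by \eqref{degone}, and $\lambda\to0$ by Theorem \ref{thm:id}. The last display yields $\|\varepsilon_1\|=o(\lambda)$ and $b_1[2]=o(\lambda^2)$. But \eqref{taylor} gives $b_1[2]=-\frac12\lambda^2(t^2)[2]+o(\lambda^2)$, again a contradiction. \hfill$\square$

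\subsection{Proof of Proposition \ref{prop:info}}
(i) For odd $g$, reflection in $\nu^\perp$ gives
\[
E\{\alpha(S)g(T)/G(T)\}=2\int\alpha(\mu^Tx)h(\mu^Tx)g(\nu^Tx)\,d\sigma=0 .
\]
Thus ${\cal N}_1\perp{\cal N}_2$. The same reflection shows that $P(T>0\mid|T|)=G(|T|)$. Hence ${\cal N}_2$ consists of the functions of $T$ with conditional mean zero given $|T|$. The projection onto ${\cal N}_1+{\cal N}_2$ is therefore $E(\cdot\mid S)+E(\cdot\mid T)-E(\cdot\mid|T|)$. Given $(S,T)$, the vector $W$ is uniform on a centred sphere in $\{\mu,\nu\}^\perp$. So the terms of \eqref{score} containing $W$ are orthogonal to all functions of $(S,T)$ and have the stated variance.

(ii) Take $\mu=e_1$ and $\nu=e_2$. If $I^*=0$, then $\ell=\alpha(x_1)+\beta(x_2)$ for square-integrable $\alpha,\beta$. Now $\ell=(x_2\partial_1-x_1\partial_2)\log f_\eta$, and this infinitesimal rotation commutes with $\Pi_k$. Hence
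\[
\Pi_k\{k\,a[k]x_1^{k-1}x_2-k\,b[k]x_2^{k-1}x_1-\alpha[k]x_1^k-\beta[k]x_2^k\}=0 .
\]
By F2, the polynomial in braces is zero. Thus $b[k]=0$ for all $k\geq3$, contrary to Lemma \ref{lem:poly}.

If $J$ is singular, then $c_1a'(s)+c_2b'(t)=0$ on the disc for some $(c_1,c_2)\neq0$. Both terms must be constant. Lemma \ref{lem:poly} gives $c_2=0$, and then A1 gives $c_1=0$, a contradiction.

(iii) The value of $|T|$ determines the four points $\pm\theta,\pi\pm\theta$, with $0<\theta<\pi/2$. On these points, ${\cal N}_1+{\cal N}_2$ is the three-dimensional space of sums of a function of $S$ and a function of $T$. Its orthogonal complement for the weights $f_\eta$ is spanned by $\sgn(ST)/f_\eta$. With sums over the four points, we get
\[
I^*=\frac1{2\pi}\int_0^{\pi/2}\frac{\{\sum\sgn(ST)\ell\}^2}{\sum1/f_\eta}\,d\theta .
\]
Since $\ell=-(\log f_\eta)'$ and $Q$ is even, $\sum\sgn(ST)\ell=-2Q'/Q$. Finally, $\sum1/f_\eta=2\{h(\cos\theta)+h(-\cos\theta)\}/Q$. \hfill$\square$

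\subsection{Proof of Theorem \ref{thm:rate}}
{\it Risk in the two distances.} Let $d\geq2$ and write $f=f_\eta$. The densities in the class are uniformly bounded above and away from zero. Bounded monotone functions have $L^2$ metric entropy $O(1/\epsilon)$ \citep[Example 19.11]{VV98}. If $g$ is such a function, $g(u^Tx)$ is a constant plus a bounded mixture of indicators of caps centred at $u$. Hence $\|g(u^Tx)-g(v^Tx)\|^2\leq C|u-v|$. It follows that the set in Step 1 has cardinality $N$ with $\log N\leq Cn^{1/3}$.

Let $g_0$ be its member closest to $f$, and let $\mathbb{P}$ be the empirical measure of the first $n_1$ observations. The definition of $\tilde f$ gives
\[
\|\tilde f-f\|^2\leq\|g_0-f\|^2+2(\mathbb{P}-P_\eta)(\tilde f-g_0).
\]
By Bernstein's exponential inequality and a union bound, with probability at least $1-e^{-y}$ the last term is at most $C\|\tilde f-g_0\|\sqrt z+Cz$, where $z=(\log N+y)/n$. Solving the resulting quadratic inequality and integrating over $y$, we obtain
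\begin{equation}
\sup_{\eta\in H_M}E_\eta\|\tilde f-f\|^2\leq Cn^{-2/3}. \label{pilot}
\end{equation}
Given the first $n_1$ observations, the mean of $\hat L_k-\Pi_k\log f$ is
\[
\Pi_k\{f/\tilde f-1-\log(f/\tilde f)\}.
\]
The function in braces is bounded in absolute value by $C(f-\tilde f)^2$. Since $\|K_k(\cdot,y)\|=\sqrt{N_k}$, this mean has norm at most $C\sqrt{N_k}\|f-\tilde f\|^2$, and the total conditional variance is at most $CN_k/n$. Hence $E_\eta\|\hat L_k-\Pi_k\log f\|\leq C\sqrt{N_k/n}$, and
\begin{equation}
\sup_{\eta\in H_M}E_\eta\Delta_n(\eta)\leq C_0 \label{Delta}
\end{equation}
for a constant $C_0=C_0(d,M)$. For the pair $(\eta_1,\eta_2)=(\hat\eta,\eta)$, the triangle inequality gives $n^{1/2}R+n^{1/3}D\leq2\Delta_n(\eta)+1$. Therefore, uniformly on $H_M$,
\begin{equation}
E_\eta R\leq Cn^{-1/2},\qquad E_\eta D\leq Cn^{-1/3}. \label{RD}
\end{equation}

\medskip\noindent{\it Upper bounds for $d\geq3$.} Theorem \ref{thm:stab}(i), \eqref{RD} and Jensen's inequality give
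\[
E_\eta|\hat\mu-\mu|\leq C(n^{-1/10}+n^{-1/9})\leq Cn^{-1/10}.
\]
Theorem \ref{thm:stab}(ii) gives the pointwise rates in the same way.

\medskip\noindent{\it Lower bound in (i).} For small $\theta>0$, put $\lambda=\tan\theta$ and
\begin{gather*}
h(s)\propto\exp(s-\lambda^2s^2/2),\qquad2G(t)=e^{\lambda t}/\cosh\lambda t,\\
\mu_\pm=e_1\cos\theta\pm e_2\sin\theta,\qquad\nu_\pm=e_1\sin\theta\mp e_2\cos\theta .
\end{gather*}
By the choice of $M$, both $\eta_\pm=(\mu_\pm,\nu_\pm,h,G)$ belong to $H_M$. We have $\mu_\pm+\lambda\nu_\pm=e_1/\cos\theta$ and $(\mu_\pm^Tx)^2+(\nu_\pm^Tx)^2=x_1^2+x_2^2$. With $r(y)=y^2/2-\log\cosh y$, it follows that
\[
\log f_{\eta_\pm}(x)=\mathrm{const}+\frac{x_1}{\cos\theta}-\frac{\lambda^2}2(x_1^2+x_2^2)+r(\lambda\nu_\pm^Tx),
\]
with the same constant for both signs. The function $r$ is even and $|r'(y)|\leq|y|^3/3$. Hence
\[
|\log f_{\eta_+}-\log f_{\eta_-}|\leq\tfrac13\lambda^4|\nu_++\nu_-|\leq C\theta^5 .
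\]
The chi-square divergence, and thus the Kullback--Leibler divergence, is at most $C\theta^{10}$. Take $\theta=c\,n^{-1/10}$ with $c$ small. By Pinsker's inequality, the two laws of the sample have total variation distance at most $1/2$. Le Cam's two-point bound shows that every estimator has risk at least $|\mu_+-\mu_-|/4=(\sin\theta)/2$ at one of $\eta_\pm$.

\medskip\noindent{\it Alternatives in (ii).} Let $f\propto e^{\kappa x_1}$. Use \eqref{tilt} with $\lambda=\kappa\sin\theta$ and $h(s)\propto e^{\kappa s\cos\theta}$. The resulting density is proportional to $f(x)/\cosh(\lambda\nu^Tx)$, so its ratio to $f$ is uniformly $1+O(\theta^2)$. For $\theta=n^{-1/4}$, the chi-square divergences between the laws of the sample stay bounded, which implies contiguity.

\medskip\noindent{\it Proof of (iii).} For $\kappa=1$ and small $\theta$, the representations in the proof of Proposition \ref{prop:circle}(i) lie in $H_M$. This proves the first claim. Now impose A3 and fix $\eta_2$ with nonconstant $Q$. By \eqref{second}, $\|Z_2^{\mu_1}-Z_2^{\mu_2}\|\leq2D_2/c_{\eta_2}$. Hence $\mu_1$ is within $CR$ of $\mu_2$ or of $-\mu_2$. As in the proof of Theorem \ref{thm:stab}, the vectors $v_i=\kappa_i\mu_i+\lambda_i\nu_i$ satisfy $v_i^T\mu_i\geq c$ and $|v_1-v_2|\leq CR$. This excludes the second possibility when $R$ is small. Thus $|\mu_1-\mu_2|\leq CR$, and \eqref{RD} applies. \hfill$\square$

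\subsection{Proof of Theorem \ref{thm:eff}}\label{app:eff}
We use the one-step theorem of \citet{Sc86} and \citet{Kl87}, in the form of \citet[Theorem 25.57]{VV98}. For a fixed nuisance parameter, let the densities $p_\xi$ be differentiable in quadratic mean in a Euclidean parameter $\xi$. Let the efficient score $\psi_\xi$ have nonsingular covariance $\Sigma_\xi$, and let $\psi_\xi\sqrt{p_\xi}$ be continuous in $\xi$ in $L^2$. Suppose that a root-$n$ consistent estimator of $\xi$ exists, and that estimators $\tilde\psi_\xi$ satisfy
\begin{equation}
\sqrt n\int\tilde\psi_{\xi_n}p_{\xi_n}d\sigma=o_p(1),\qquad\int|\tilde\psi_{\xi_n}-\psi_{\xi_n}|^2p_{\xi_n}d\sigma=o_p(1) \label{onestep}
\end{equation}
under $p_{\xi_n}$, for every deterministic sequence $\xi_n=\xi+O(n^{-1/2})$. Then one scoring step, with a discretized initial estimator and sample splitting, gives
\[
\sqrt n(\check\xi-\xi)=n^{-1/2}\sum_{j=1}^n\Sigma_\xi^{-1}\psi_\xi(X_j)+o_p(1).
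\]

\medskip\noindent{\it Reduction to known directions.} For $d\geq3$, let $\xi$ be a local coordinate for $(\mu,\nu)$. Choose an orthogonal matrix $O_\xi$, smooth in $\xi$, whose first two columns are $\mu,\nu$. For $d=2$, let $\xi$ be the angle of $\mu$ and $O_\xi$ the rotation by $\xi$, and allow $G$ to be monotone in either direction. The initial estimator is root-$n$ consistent by Theorem \ref{thm:stab}(ii) and \eqref{RD}, or by Theorem \ref{thm:rate}(iii).

We have $p_\xi(x)=f(O_\xi^Tx)$, where $f(x)=2h(x_1)G(x_2)$. By Proposition \ref{prop:info}, $\psi_\xi(x)=B_\xi\psi(O_\xi^Tx)$. Here $B_\xi$ is a known, continuous, invertible matrix, and $\psi$ is obtained by applying the operation \eqref{eff} to each component of
\begin{equation}
\bigl(a'(x_1)x_2-b'(x_2)x_1,\ (a'(x_1)x_j)_{j\geq3},\ (b'(x_2)x_j)_{j\geq3}\bigr). \label{vec}
\end{equation}
Differentiability in quadratic mean follows from A5, and nonsingularity from Proposition \ref{prop:info}. The required continuity holds because rotations act continuously on $L^2(\sigma)$. Under $p_{\xi_n}$, the vectors $O_{\xi_n}^TX_j$ form a sample from $f$. It is therefore enough to construct, from a sample from $f$, an estimator $\tilde\psi$ of $\psi$ with the two properties in \eqref{onestep}.

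\medskip\noindent{\it Estimation of the score.} Apply Step 1 of Section \ref{Sec4} with the directions fixed. This gives $\tilde f=2\tilde h\tilde G$ satisfying \eqref{pilot}. The base is the even part of the density in $x_2$, and $G=f/(2h)$. Hence
\begin{equation}
\|\tilde h-h\|+\|\tilde G-G\|\leq C\|\tilde f-f\|=O_p(n^{-1/3}). \label{factors}
\end{equation}
Let $w=1/\log n$ and
\[
\partial_wg(s)=\frac{g(s+w)-g(s-w)}{2w}\,1\{|s|\leq1-2w\}.
\]
The density of $x_1$ under $\sigma$ is proportional to $(1-s^2)^{(d-3)/2}$. On the indicated interval, a shift by $w$ changes it by a bounded factor, so $\|\partial_wg\|\leq C\|g\|/w$. By A5, $\partial_wa\to a'$ and $\partial_wb\to b'$ boundedly on $(-1,1)$. Thus $\partial_w\log\tilde h$ and $\partial_w\log(2\tilde G)$ are $L^2$-consistent for $a'$ and $b'$, and they are bounded by $C\log n$.

Insert these two functions in \eqref{vec}, and apply \eqref{eff} with conditional expectations under $\tilde f$. Call the result $\tilde\psi$. It is bounded by $C\log n$. Conditional expectations under $\tilde f$ have the form $E_\sigma(g\tilde f\mid\cdot)/E_\sigma(\tilde f\mid\cdot)$. They are uniformly bounded operators on $L^2(\sigma)$, and for bounded $g$ they converge in $L^2(\sigma)$, in probability, to those under $f$. As \eqref{vec} is bounded, we get $\|\tilde\psi-\psi\|=o_p(1)$.

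For the bias, write
\[
\frac f{\tilde f}=\frac h{\tilde h}+\frac{G-\tilde G}{\tilde G}+\frac{(h-\tilde h)(G-\tilde G)}{\tilde h\tilde G}.
\]
Since $G-\tilde G$ is odd, the first two terms belong to the spaces ${\cal N}_1$ and ${\cal N}_2$ of $\tilde f$. The projection formula in the proof of Proposition \ref{prop:info}(i) uses no smoothness, so $\tilde\psi$ is orthogonal to both terms under $\tilde f$. By \eqref{factors} and the Cauchy--Schwarz inequality,
\[
\int\tilde\psi f\,d\sigma=2\int\tilde\psi\,(h-\tilde h)(G-\tilde G)\,d\sigma=O_p(n^{-2/3}\log n)=o_p(n^{-1/2}).
\]
This proves \eqref{onestep}.

\medskip\noindent{\it Conclusion.} Cover the compact manifold of directions by finitely many compact sets, each inside a chart. Compute the one-step estimator in the first chart whose compact set contains the initial estimate. With probability tending to one, that set contains the true value, and all such charts give the same linear expansion for $\mu$. Let $\check\mu$ be the resulting location if it is defined and lies within $n^{-1/4}$ of $\hat\mu$, and let $\check\mu=\hat\mu$ otherwise. The latter event has probability tending to zero. The velocity of $\mu$ is $\zeta\nu+u$, so inverting the quadratic form in Proposition \ref{prop:info}(i) gives the stated covariance.

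Suppose that $h'>0$ and $G'>0$. Let $\alpha$ and $g$ be continuously differentiable, with $E\alpha(S)=0$ and $g$ odd. The paths $h(1+\epsilon\alpha)$ and $G+\epsilon g$ stay in $H$ for small $|\epsilon|$. Their scores are dense in the mean-zero part of ${\cal N}_1+{\cal N}_2$. Hence the influence function of $\check\mu$ is the efficient one for $H$.

Finally, let $\eta$ be skewed. Then $\hat\nu$ is also root-$n$ consistent. For $d=2$, its sign is fixed by the harmonic of degree one, whose coefficient along $\nu$ is positive. By A5 and \eqref{RD}, the density with parameter $(\hat\mu,\hat\nu,h,G)$ is within $O_p(n^{-1/3})$ of $f_{\hat\eta}$ in $L^2(\sigma)$. These two densities have the same directions, so the inequality in \eqref{factors} gives the last assertion. \hfill$\square$

\end{document}
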